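\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf 1}

\title{Counting classes without finding them: sharp thresholds in the stochastic block model with unknown class sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We determine how much signal is needed to infer the number of classes in the planted multi-section model, with known edge probabilities $p,q$ of the same order and unknown class sizes. Put $\lambda=n(p-q)^2/(q(1-q))$. Among partitions with at most $L$ classes of linear size, the number of classes can be selected consistently if and only if $\lambda\gg n^{-1/(L-1)}$. In graphs of bounded average degree, with any fixed $\lambda>0$, it can be selected when each class holds at least a fraction $(\log n)^{-\beta}$ of the vertices with $\beta<3$, but not with $\beta>3$. When the sizes lie in $[n/L,\kappa n/L]$, selection in such graphs breaks down at $\log L\sim(c(\kappa)\log n/2)^{1/2}$, for an explicit $c(\kappa)$.

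For polynomially many classes we find the smallest ratio between the endpoints of an honest confidence interval for their number. It decreases in explicit steps as the signal grows, long before any class can be found. The posterior for a prior that is uniform over size profiles attains the three selection thresholds, the first up to a logarithmic factor. This gives coverage of credible sets for the number of classes and consistency of posterior odds.
\end{abstract}

\section{Counting communities in random graphs}

The number of communities is usually estimated by looking for the communities themselves, or for the eigenvalues that they create. Guarantees for such methods need a signal strong enough to cluster the vertices. This is so for penalised and integrated likelihoods \citep{WB17,CL20}, for Bayesian mixtures \citep{GBP19} and for spectral methods in sparse graphs \citep{SZ24}. In some models the requirement cannot be avoided. \citet{JKLW23} show this for degree-corrected models with unknown parameters. \citet{RSWY23} and \citet{SGSW26} show that counting is as hard as finding for low-degree tests, in models whose edge probabilities are tuned to the class sizes.

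\citet{WK20} study the planted multi-section model, where two known numbers $p$ and $q$ give the edge probabilities within and between classes. They prove that the posterior selects the true number of classes among $1,\dots,L$, and derive confidence sets and tests from this. Their result has two restrictions. The class sizes allowed for different numbers of classes must lie in non-overlapping intervals (their Assumption 2.1), and in their examples the classes are almost equal. Also, the signal $\lambda=n(p-q)^2/(q(1-q))$ must be at least of order $L^2\log L$. In graphs of bounded average degree this allows only boundedly many classes.

Here we let the sizes vary and ask for the true limits of inference on the number of classes in this model. They lie far below the limits for clustering, and they have a different form.

\paragraph{Outline of our results}
We locate four thresholds, each with matching upper and lower bounds.
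\begin{enumerate}
\item For at most $L$ classes of linear size, with $L$ fixed, selection is possible exactly when $n\lambda^{L-1}\to\infty$ (Theorem~\ref{thm:few}). So $\lambda$ may vanish polynomially fast.
\item For $\lambda\asymp1$, and only a lower bound on the class sizes, the critical lower bound is $n(\log n)^{-3+o(1)}$ (Theorem~\ref{thm:min}).
\item For sizes in $[n/L,\kappa n/L]$ and $\lambda=o(L\log L)$, the threshold for selection is
\[
\log L\cdot\log\frac{L^2}{\lambda}=c(\kappa)\log n,\qquad c(\kappa)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}
\]
(Theorem~\ref{thm:exact}). In the two sparse phases of \citet{WK20}, the number of classes that can be counted exactly is therefore $\exp(\Theta(\sqrt{\log n}))$. Their conditions allow $O(1)$ and $o(\sqrt{\log n})$ classes, respectively.
\item For $L=n^a$ and $\lambda=n^b$ with $b<a$, the optimal ratio between the endpoints of an honest confidence interval is $\coth^2(d\,c(\kappa)/2)$, where $d-1<1/(2a-b)<d$. Theorem~\ref{thm:interval} proves this and follows the ratio through the range where classes become visible, up to the sharp point where exact counting returns.
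\end{enumerate}

The mechanism is that degrees reveal the first few power sums of the class sizes. While the classes are invisible, the graph may reveal nothing else about their number. Counting then becomes a problem of polynomial approximation.

Subgraph counts were used to infer the number of clusters in this model by \citet{FH82}. \citet{AMR11} relate its moments to power sums in order to prove identifiability. Degrees are used for classification by \citet{CDR12} and for global testing by \citet{CK23}. We borrow the combination of Chebyshev polynomials and moment matching from support size estimation \citep{WY19}.

The main difficulty lies in the lower bounds, which must compare two dependent random graphs, both possibly far from any Erd\H os--R\'enyi graph. We first merge classes of equal proportion, by a truncated second moment in the manner of \citet{AV14} and \citet{BMNN16}. We need it with the sharp constant and a growing number of classes. (For recovery of many classes when $p\gg q$, see \citealp{CMSW25}.) We then compare the merged models through the erasure channel, as in the information-percolation method \citep{PW20,AB20}.

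Section~\ref{sec:model} describes the model and the basic estimator. Selection is treated in Section~\ref{sec:select}, confidence intervals in Section~\ref{sec:interval} and the posterior in Section~\ref{sec:post}. Conventions are collected in Appendix~\ref{app:defs}. The lower bounds are proved in Appendix~\ref{app:lower}, and Appendix~\ref{app:scan} constructs a search for large classes.

\section{The stochastic block model}\label{sec:model}

Let $\theta$ be a partition of $\{1,\dots,n\}$ into $\ell=\ell(\theta)$ classes of sizes $m_1,\dots,m_\ell$. Its \emph{profile} is the unordered vector $w=(m_1/n,\dots,m_\ell/n)$, with power sums $S_j(w)=\sum_iw_i^j$. For a pair $e$ of vertices, let $Y_e=1$ if both lie in one class and $Y_e=0$ otherwise. Under $P_\theta$ the edge indicators $X_e$ of the observed graph $X^n$ are independent, with means $q+(p-q)Y_e$.

\begin{assumption}\label{ass:pq}
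The probabilities $p\ne q$ in $(0,1)$ are known. For a fixed $A>1$, both $p/q$ and $(1-p)/(1-q)$ lie in $[1/A,A]$.
\end{assumption}

This is assumed throughout. Define
\[
\gamma=\frac{(p-q)^2}{q(1-q)},\qquad \lambda=n\gamma,\qquad K=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.
\]
For $u$ between $p$ and $q$, the number $u(1-u)$ is within a factor $A$ of $q(1-q)$. Hence
\begin{equation}\label{eq:K}
\gamma/(2A)\le K\le\gamma .
\end{equation}
The usual three phases are covered. With $a\neq b$ fixed and positive, they are:
\begin{description}
\item[Dense phase:] $p,q$ fixed, so $\lambda\asymp n$.
\item[Chernoff--Hellinger phase:] $p=a\log n/n$, $q=b\log n/n$, so $\lambda\asymp\log n$.
\item[Kesten--Stigum phase:] $p=a/n$, $q=b/n$, so $\lambda\asymp1$.
\end{description}
We use three parameter spaces,
\begin{align*}
\Theta_1(L,\delta)&=\{\theta:\ \ell(\theta)\le L,\ m_i\ge\delta n\text{ for all }i\},\\
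\Theta_2(\delta)&=\{\theta:\ m_i\ge\delta n\text{ for all }i\},\\
\Theta_3(L,\kappa)&=\{\theta:\ n/L\le m_i\le\kappa n/L\text{ for all }i\}.
\end{align*}

\begin{assumption}\label{ass:L}
Whenever $\Theta_3(L,\kappa)$ is considered, $\kappa>1$ is fixed, $L\to\infty$, and $L\le n^{1-\eps}$ for a fixed $\eps>0$. We then write $m=n/L$ and $s=\lambda/L^2$.
\end{assumption}

\begin{definition}
\emph{Selection is possible} in $\Theta$ if there are estimators $\hat\ell$ whose error $\sup_{\theta\in\Theta}P_\theta(\hat\ell\ne\ell(\theta))$ tends to zero. Intervals $I(X^n)=[\ell_-,\ell_+]$ are \emph{honest} if $\inf_{\theta\in\Theta}P_\theta(\ell(\theta)\in I)\to1$. They have \emph{ratio} $R$ if always $\ell_+\le R\ell_-$.
\end{definition}

Suppose that all class sizes are at most $h$, and put
\[
\mu_j=\frac hn\sum_i(m_i/h)^{j+1},\qquad j\ge0 .
\]
Thus $\mu_0=1$, and $\mu_j=S_{j+1}(w)$ if $h=n$.

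\begin{proposition}\label{prop:mom}
Let $1\le d\le h$ and $u>0$. There are functions $\hat\mu_0,\dots,\hat\mu_{d-1}$ of the degree sequence such that, for every $\theta$ with class sizes at most $h$,
\[
P_\theta\Big(\max_{j<d}|\hat\mu_j-\mu_j|>u\Big)\le2d\exp\Big(-\frac{nu^2}{32V}\Big),\qquad V=\Big(4+\frac{Adn^2}{\lambda h^2}\Big)^{d-1}.
\]
\end{proposition}

\begin{proof}
The variables $Z_e=(X_e-q)/(p-q)$ have mean $Y_e$ and variance at most $A/\gamma$. Fix $j<d$ and a vertex $v$. Let $f$ be the multilinear polynomial in $(y_e)_{e\ni v}$ that equals $(1+\sum_{e\ni v}y_e)^j$ at binary arguments, and put $F_v=f(Z)/h^j$. Then $EF_v=f(Y)/h^j$, so $n^{-1}\sum_vEF_v=\mu_j$.

The expansion $f(Z)=\sum_S\partial_Sf(Y)\prod_{e\in S}(Z_e-Y_e)$ has orthogonal terms. For $|S|=i$, the coefficient $\partial_Sf(Y)$ is the $i$-th forward difference of $x^j$ at a point of $[1,h]$. It vanishes for $i>j$, and otherwise lies between $0$ and $\frac{j!}{(j-i)!}(2h)^{j-i}$. Therefore
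\[
Ef(Z)^2\le\sum_{i=0}^j\frac{n^i}{i!}\Big(\frac A\gamma\Big)^i\Big(\frac{j!}{(j-i)!}\Big)^2(2h)^{2(j-i)}\le\Big(4h^2+\frac{jAn}{\gamma}\Big)^j,
\]
so $EF_v^2\le V$.

Let $G_v$ be $F_v$ clipped to $[-T,T]$, with $T=V/(2u)$, and put $\hat\mu_j=n^{-1}\sum_vG_v$. By symmetry of $f$, $G_v$ is a function of the degree of $v$. The bias of $\hat\mu_j$ is at most $V/(4T)=u/2$. For $t=\pm u/(8V)$ we have $|2tG_v|\le1$, and so $Ee^{2t(G_v-EG_v)}\le e^{4t^2V}$. Each edge enters two of the $G_v$. Finner's inequality gives $E\exp(t\sum_v(G_v-EG_v))\le e^{2nt^2V}$. By Markov's inequality, $|\hat\mu_j-E\hat\mu_j|>u/2$ has probability at most $2e^{-nu^2/(32V)}$. A union bound over $j$ finishes the proof.
\end{proof}

To pass from moments to a count, take a polynomial $Q(x)=1-\sum_{j<d}b_jx^{j+1}$. Then
\begin{equation}\label{eq:count}
\frac nh\sum_{j<d}b_j\mu_j=\ell(\theta)-\sum_iQ(m_i/h).
\end{equation}
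If all roots of $Q$ are real and at least $x_0>0$, then $\sum_j|b_j|\le(1+1/x_0)^d$. We want $Q$ to be small at the class sizes. With $T_d$ the Chebyshev polynomial of degree $d$ and $0<\alpha<\beta$, set
\[
Q_{d,\alpha,\beta}(x)=T_d\Big(\frac{\beta+\alpha-2x}{\beta-\alpha}\Big)\Big/T_d\Big(\frac{\beta+\alpha}{\beta-\alpha}\Big).
\]
This polynomial equals one at zero and has its roots in $[\alpha,\beta]$. Its modulus on $[\alpha,\beta]$ is at most $\Delta_d(\beta/\alpha)$, where
\[
\Delta_d(\kappa)=\frac1{\cosh(d\,c(\kappa))},\qquad c(\kappa)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac2{\sqrt\kappa}.
\]

\section{Selection of the number of classes}\label{sec:select}

We prove the positive statements here. The negative ones are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:few}
Fix $L\ge2$ and $0<\delta\le L^{-3}$. Selection is possible in $\Theta_1(L,\delta)$ if and only if
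\[
n\lambda^{L-1}\to\infty .
\]
There is an estimator with error at most $2L\exp(-c\,n(\lambda\wedge1)^{L-1})$, where $c=c(L,\delta,A)>0$.
\end{theorem}

\begin{proof}[Proof of sufficiency]
For $j\le L$, the $j$-th elementary symmetric function of $w$ is zero if $j>\ell(\theta)$ and at least $\delta^L$ otherwise. By Newton's identities it is a fixed polynomial in $S_1(w),\dots,S_j(w)$. Apply Proposition~\ref{prop:mom} with $h=n$, $d=L$ and a fixed $u$ so small that the plug-in estimates of these $L$ functions are accurate to $\delta^L/3$. Let $\hat\ell$ be the number of estimates that exceed $\delta^L/2$.
\end{proof}

Next we keep the signal constant and let the smallest class shrink. No upper bound is placed on the sizes.

\begin{theorem}\label{thm:min}
Let $\delta=(\log n)^{-\beta}$ with $\beta>0$ fixed.
\begin{enumerate}
\item[(i)] If $\beta<3$ and $\liminf\lambda>0$, selection is possible in $\Theta_2(\delta)$, with error at most $\exp(-n^{1-o(1)})$.
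\item[(ii)] If $\beta>3$ and $\limsup\lambda<\infty$, every estimator has error at least $1/2-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Put $r=\lceil\delta^{-1/3}\log(1/\delta)\rceil$ and $d=r+\lfloor2\delta^{-1/3}\rfloor$. Let $w,w'$ be profiles in $\Theta_2(\delta)$ of different lengths, and define
\[
Q(x)=Q_{r,\delta,\delta^{1/3}}(x)\prod_y(1-x/y).
\]
Here $y$ runs over the entries of $w$ and $w'$ that exceed $\delta^{1/3}$, so $Q$ has degree at most $d$. It vanishes at those entries. At all other entries $|Q|\le2\exp(-2r\delta^{1/3})\le2\delta^2$.

A profile has at most $1/\delta$ entries. So with $h=n$, the last sum in \eqref{eq:count} has modulus at most $2\delta\le1/4$ for both profiles. Subtracting the two identities gives
\[
\max_{j\le d}|S_j(w)-S_j(w')|\ge\tfrac12(1+1/\delta)^{-d}.
\]
Estimates of $S_1,\dots,S_d$ with accuracy $u=(1+1/\delta)^{-d}/5$ therefore determine $\ell(\theta)$. Since $\beta<3$, we have $d\log\log n=o(\log n)$. Thus $1/u$ and $V$ are $n^{o(1)}$, and Proposition~\ref{prop:mom} gives the claim.
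\end{proof}

Many more classes can be counted when their sizes are comparable. The following bound is non-asymptotic.

\begin{proposition}\label{prop:finite}
For $1\le d\le\kappa m$ and $u>0$ there is a function $\tilde\ell$ of the degree sequence such that, for all $\theta\in\Theta_3(L,\kappa)$,
\[
P_\theta\Big(\Big|\frac{\tilde\ell}{\ell(\theta)}-1\Big|>\Delta_d(\kappa)+u\Big)\le2d\exp\Big(-\frac{nu^2}{32(1+\kappa)^{2d}(4+Ad/s)^{d-1}}\Big).
\]
\end{proposition}

\begin{proof}
Take $h=\kappa m$ and $Q=Q_{d,1/\kappa,1}$ in \eqref{eq:count}, and put $\tilde\ell=(n/h)\sum_jb_j\hat\mu_j$. The last sum in \eqref{eq:count} has modulus at most $\Delta_d(\kappa)\ell(\theta)$. Also $n/h\le\ell(\theta)$ and $\sum_j|b_j|\le(1+\kappa)^d$. Apply Proposition~\ref{prop:mom} with accuracy $u(1+\kappa)^{-d}$.
\end{proof}

\begin{theorem}\label{thm:exact}
Suppose that $\lambda=o(L\log L)$, and put
\[
\Gamma_n=\frac{\log L\cdot\log(L^2/\lambda)}{\log n}.
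\]
\begin{enumerate}
\item[(i)] If $\limsup\Gamma_n<c(\kappa)$, selection is possible in $\Theta_3(L,\kappa)$, with error at most $\exp(-n^\zeta)$ for some fixed $\zeta>0$.
\item[(ii)] If $\liminf\Gamma_n>c(\kappa)$, every estimator has error at least $1/2-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Use Proposition~\ref{prop:finite} with $d=\lceil\log(16L)/c(\kappa)\rceil$ and $u=1/(8L)$. Then $\Delta_d(\kappa)+u\le1/(4L)$. Since $\ell(\theta)\le L$, rounding $\tilde\ell$ gives $\ell(\theta)$ outside the exceptional event.

We have $\log(1/s)\ge(1-o(1))\log L$. As $\Gamma_n$ is bounded, $\log L=O(\sqrt{\log n})$. The fraction in the exponent of Proposition~\ref{prop:finite} therefore has logarithm
\[
\log n-O(\log L)-(1+o(1))\,d\log(1/s)=\Big(1-\frac{\Gamma_n}{c(\kappa)}+o(1)\Big)\log n .\qedhere
\]
\end{proof}

\subsection{Examples: how many classes can be counted}

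\begin{example}[Two classes or three]
The profiles $(\frac12,\frac12)$ and $(\frac23,\frac16,\frac16)$ have the same $S_2$, and so the same edge density to first order. They differ in $S_3$. The threshold for counting up to three classes is $\lambda\asymp n^{-1/2}$, while counting up to two needs only $\lambda\gg n^{-1}$.
\end{example}

\begin{example}[Kesten--Stigum phase]
Let $a\ne b$ be arbitrarily close. Any fixed number of classes of linear size is counted with exponentially small error. In $\Theta_3(L,\kappa)$, for every fixed $\zeta>0$, selection is possible if
\[
\log L\le(1-\zeta)\sqrt{\tfrac12c(\kappa)\log n},
\]
and impossible if $\log L\ge(1+\zeta)\sqrt{\frac12c(\kappa)\log n}$. The threshold does not depend on $a$ and $b$.
\end{example}

\begin{example}[Chernoff--Hellinger phase]
The same threshold holds, with the same constant. Theorem~\ref{thm:exact} covers $L\ge\log n$ and Theorem~\ref{thm:min}(i) covers smaller $L$.
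\end{example}

\begin{remark}
Knowledge of $p$ and $q$ is essential. Suppose that labels are drawn uniformly from $L$ classes. The graph is then within total variation distance $o(1)$ of an Erd\H os--R\'enyi graph with edge probability $q+(p-q)/L$, in two cases. For fixed $L$ and $\lambda\to0$ this follows from Lemma~\ref{lem:perc}, and in the setting of Theorem~\ref{thm:exact} from Lemma~\ref{lem:hide}. With unknown edge probabilities, one could not even tell in these cases that there is more than one class.
\end{remark}

\section{Confidence intervals for the number of classes}\label{sec:interval}

When selection fails, we ask how short an honest interval can be. Define
\[
R_d(\kappa)=\frac{1+\Delta_d(\kappa)}{1-\Delta_d(\kappa)}=\coth^2\frac{d\,c(\kappa)}2 .
\]
This is continuous and increasing in $\kappa$, and tends to one as $\kappa\downarrow1$. Note that $R_1(\kappa)=\kappa$, the ratio of the trivial interval $[L/\kappa,L]$.

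\begin{theorem}\label{thm:interval}
Consider $\Theta_3(L,\kappa)$, and suppose that
\[
\frac{2L\log L}{nK}\to\tau\in[0,\infty].
\]
\begin{enumerate}
\item[(i)] If $\tau<1$, selection is possible.
\item[(ii)] Let $\tau>1$. Suppose that $ns^{d-1}\to\infty$ and $ns^d\to0$ for a fixed integer $d\ge1$, and put
\[
R^*=R_d(\kappa\wedge\tau).
\]
For every $R>R^*$ there are honest intervals of ratio $R$. For every $R<R^*$, all intervals of ratio $R$ satisfy $\inf_\theta P_\theta(\ell(\theta)\in I)\le1/2+o(1)$.
\end{enumerate}
\end{theorem}

Classes larger than $\tau m$ can be found by exhaustive search. Smaller ones have to be counted through $S_1,\dots,S_d$, and their sizes range over a factor $\kappa\wedge\tau$.

\begin{proof}
Part (i) is Lemma~\ref{lem:scan} with $\tau_1=1$. The lower bound in (ii) is proved in Appendix~\ref{app:many}. If $\tau\ge\kappa$, Proposition~\ref{prop:finite} with a small fixed $u$ gives the honest interval
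\begin{equation}\label{eq:int}
\Big[\frac{\tilde\ell^+}{1+\Delta_d(\kappa)+u},\ \frac{\tilde\ell^+}{1-\Delta_d(\kappa)-u}\Big].
\end{equation}

Now let $1<\tau<\kappa$. Choose $\tau<\tau_1<\tau_2<\kappa$ with $R_d(\tau_2)<R$. Let $Q=Q_{d,1,\tau_2}$. Let $\chi$ be continuous with values in $[0,1]$, equal to zero up to $\tau_1$ and to one from $\tau_2$ on. With $x_i=m_i/m$, the number
\[
\sum_i(1-Q(x_i))+\sum_i\chi(x_i)Q(x_i)
\]
differs from $\ell(\theta)$ by at most $\Delta_d(\tau_2)\ell(\theta)$.

Fix $u>0$. By \eqref{eq:count} for the polynomial $Q(\kappa\,\cdot)$ and Proposition~\ref{prop:mom}, the first sum can be estimated within $u\ell(\theta)/2$ with high probability. Estimate the second by summing $(\chi Q)(|T|/m)$ over the sets $T$ of Lemma~\ref{lem:scan}. Classes that are missed have $\chi(x_i)=0$, and $\chi Q$ is uniformly continuous on bounded sets. So this error is also at most $u\ell(\theta)/2$, if $\xi$ in that lemma is small. Use \eqref{eq:int} with the sum of the two estimates, and with $\tau_2$ in place of $\kappa$.
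\end{proof}

\subsection{Examples: optimal intervals}

\begin{example}[Kesten--Stigum and Chernoff--Hellinger phases]
Let $L=n^a$ and $\kappa=4$. Then $\tau=\infty$ and $R_d(4)=((3^d+1)/(3^d-1))^2$. The first steps are
\[
\begin{array}{c|cccc}
a&(\frac12,1)&(\frac14,\frac12)&(\frac16,\frac14)&(\frac18,\frac16)\\[2pt]\hline
R^*&4&25/16&196/169&1681/1600
\end{array}
\]
In each range the degree sequence suffices to approach the optimal ratio.
\end{example}

\begin{example}[Dense phase]
For fixed $p\ne q$ we have $\tau=0$, and selection is possible. Now fix $q$, let $L=n^a$ with $1/a$ not an integer, and let $p$ approach $q$. Counting remains exact while $\tau<1$. As $\tau$ goes from $1$ to $\kappa$, the optimal ratio rises continuously from $1$ to $R_{\lceil1/a\rceil}(\kappa)$. It then rises in steps, at $\lambda\asymp L^2n^{-1/j}$ for $j=\lfloor1/a\rfloor,\dots,1$, until it reaches $\kappa$.
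\end{example}

\section{Posterior concentration, credible sets and posterior odds}\label{sec:post}

Let $\Theta$ be one of our parameter spaces, and let $M_n$ be the number of profiles in it. The prior $\Pi_n$ draws a profile uniformly, and then a partition with that profile uniformly. A related prior is advocated by \citet{CMG14}. The next bound is a Bayesian form of the argument that \citet{ADOS17} use for profile maximum likelihood.

\begin{proposition}\label{prop:post}
If some estimator has error at most $\eps_n$ in $\Theta$, then
\[
x_n:=\sup_{\theta\in\Theta}P_\theta\Pi_n\big(\theta':\ell(\theta')\ne\ell(\theta)\mid X^n\big)\le2M_n\eps_n .
\]
\end{proposition}

\begin{proof}
Draw $\theta$ from the prior, $X^n$ from $P_\theta$, and $\theta'$ from the posterior. The pairs $(\theta,X^n)$ and $(\theta',X^n)$ have the same law. So each of $\ell(\theta)$ and $\ell(\theta')$ differs from $\hat\ell(X^n)$ with probability at most $\eps_n$. The expression under the supremum thus has prior mean at most $2\eps_n$. By invariance under relabelling of the vertices, it depends only on the profile of $\theta$. Each profile has prior mass $1/M_n$.
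\end{proof}

\begin{corollary}
We have $x_n\to0$ under the conditions of Theorem~\ref{thm:min}(i) or Theorem~\ref{thm:exact}(i). The same holds in Theorem~\ref{thm:few} if $n\lambda^{L-1}/\log n\to\infty$.

For every $n$, each credible set of level $1-\alpha$ for the number of classes has coverage at least $1-x_n/(1-\alpha)$. The test that rejects $\ell(\theta)=\ell_0$ when the posterior odds against it exceed one has errors of both kinds at most $2x_n$.
\end{corollary}

\begin{proof}
There are at most $(n+1)^k$ profiles with at most $k$ classes. So $\log M_n=n^{o(1)}$ in the first two cases, and $\log M_n=O(\log n)$ in the third. Insert the error bounds of the theorems in Proposition~\ref{prop:post}.

For the rest we argue as in Sections 5 and 6 of \citet{WK20}. If the credible set misses $\ell(\theta)$, the wrong values have posterior mass at least $1-\alpha$. If the test errs, they have mass at least $1/2$. Apply Markov's inequality.
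\end{proof}

We have not determined whether the posterior needs the factor $\log n$, or whether its credible intervals attain the ratio $R^*$.

\appendix

\section{Definitions and conventions}\label{app:defs}

Quantities may depend on $n$ unless they are called fixed, and asymptotic bounds are meant for large $n$. High probability means probability tending to one, uniformly over the parameter space. We write $x^+$ and $x^-$ for the positive and negative parts of $x$, and $G(n,\eta)$ for the Erd\H os--R\'enyi graph. The Hellinger affinity $\rho(P,P')=\sum_x\sqrt{P(x)P'(x)}$ bounds total variation through $\TV\le\sqrt{1-\rho^2}$.

Besides the inequalities of Chernoff and Bernstein, we use two facts about independent variables. If $f_v\ge0$ are functions of them, and each variable enters at most two $f_v$, then $E\prod_vf_v\le\prod_v(Ef_v^2)^{1/2}$ \citep{F92}. Decreasing events are positively correlated \citep{H60}.

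For a probability vector $w$ with positive entries, $P_w$ is the law of $X^n$ when the vertices choose their classes independently according to $w$. Suppose that $w,w'$ have lengths $\ell\ne\ell'$, and that with high probability the random partitions lie in $\Theta$ and have $\ell$ and $\ell'$ classes. If a set $I(X^n)$ never contains both $\ell$ and $\ell'$, then
\begin{equation}\label{eq:two}
\inf_{\theta\in\Theta}P_\theta(\ell(\theta)\in I)\le\tfrac12+\tfrac12\TV(P_w,P_{w'})+o(1).
\end{equation}
This applies in particular to $I=\{\hat\ell\}$.

Suppose further that the entries of $w$ are arranged in \emph{groups}, where group $t$ consists of $k_t$ entries equal to $w_{(t)}$. In the \emph{merged model} $\bar P_w$, each vertex joins group $t$ with probability $k_tw_{(t)}$. Edges are then independent, with probability $q+(p-q)/k_t$ inside group $t$ and $q$ between groups.

\section{Non-existence of tests}\label{app:lower}

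\subsection{Comparison with erasures}

The following is a Hellinger version of the comparison with erasure channels in \citet{PW20}.

\begin{lemma}\label{lem:perc}
Let $Y,Y'$ be arbitrary random binary vectors indexed by pairs of vertices. Let $0<t\le1$ satisfy $\eta:=At^2\gamma/4\le1$. Let $P$ be the law of a graph whose edges, given $Y$, are independent with probabilities $q+t(p-q)Y_e$. Define $P'$ from $Y'$ likewise. Then, for $G\sim G(n,\eta)$,
\[
\rho(P,P')\ge\Pr\big((Y_e)_{e\in G}\text{ and }(Y'_e)_{e\in G}\text{ have the same law}\big).
\]
\end{lemma}

\begin{proof}
Write $\rho(a,b)$ for the affinity between Bernoulli laws with means $a,b$. Put $u=q+t(p-q)a$ and $v=q+t(p-q)b$. Both $u$ and $v$ are at least $q/A$, and both $1-u$ and $1-v$ are at least $(1-q)/A$. Hence
\[
2(1-\rho(u,v))\le\frac{A(u-v)^2}{4q(1-q)}=\eta(a-b)^2\le2\eta(1-\rho(a,b)).
\]
So $\rho(u,v)\ge1-\eta+\eta\rho(a,b)$. The right side is the affinity obtained when a bit with mean $a$ or $b$ is shown with probability $\eta$ and erased otherwise.

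Replace the edge indicators by such erased copies of $Y_e$ and $Y'_e$, one pair $e$ at a time. At each step the affinity is $\sum_o\sqrt{P(o)P'(o)}\rho_o$. Here $o$ runs over the values of all other outputs, and $\rho_o$ is the affinity between the conditional laws of output $e$. Take for $a,b$ the conditional means of $Y_e,Y'_e$ given $o$. The inequality above shows that the replacement does not increase $\rho_o$.

After the last step we observe $G$ and the bits on $G$. The affinity is then the average over $G$ of the affinity between the laws of these bits.
\end{proof}

The law of $(Y_e)_{e\in G}$ is determined by the moments $E\prod_{e\in F}Y_e$ with $F\subset G$. For the same-class indicators under $w$, this moment is $\prod_CS_{|C|}(w)$, where $C$ runs over the vertex sets of the components of $F$. In particular, for uniform $w$ the indicators on a forest are independent.

By Cayley's formula the complete graph contains at most $n(en)^j$ trees with $j$ edges. So $G$ contains such a tree with probability at most $n(en\eta)^j$. It contains a cycle inside a given set of $N$ vertices with probability at most $\sum_{j\ge3}(N\eta)^j$.

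\subsection{The lower bounds in Theorems \ref{thm:few} and \ref{thm:min}}

For $d\ge2$ define
\begin{equation}\label{eq:sine}
w_i=\frac2d\sin^2\frac{\pi i}d\quad(1\le i<d),\qquad w'_i=\frac2d\sin^2\frac{\pi(i-1/2)}d\quad(1\le i\le d).
\end{equation}
The function $\sin^{2j}(\varphi/2)$ is a trigonometric polynomial of degree $j$. For $j<d$, its sum over $d$ equidistant points of the circle does not depend on their position. The omitted entry $w_d$ would be zero. So $w,w'$ are probability vectors of lengths $d-1$ and $d$, and $S_j(w)=S_j(w')$ for $1\le j<d$. All entries lie in $[2/d^3,2/d]$.

\begin{proof}[Proof of necessity in Theorem~\ref{thm:few}]
Pass to a subsequence along which $n\lambda^{L-1}$ is bounded. Take \eqref{eq:sine} with $d=L$. Both random partitions lie in $\Theta_1(L,\delta)$ with high probability. Apply Lemma~\ref{lem:perc} with $t=1$. The two laws on $G$ agree if $G$ contains no tree with $L-1$ edges. By Harris's inequality this has probability at least
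\[
(1-\eta^{L-1})^{n(en)^{L-1}},
\]
which is bounded away from zero. So $\TV(P_w,P_{w'})$ is bounded away from one, and \eqref{eq:two} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}(ii)]
Take \eqref{eq:sine} with $d=\lceil\log n\rceil+1$. Fix $k$ with $eA\lambda/(4k^2)\le e^{-2}$. Split every entry into a group of $k$ equal entries, and call the resulting vectors $v,v'$. Their lengths differ, and their entries are at least $2/(kd^3)\gg\delta$. By \eqref{eq:two} it suffices to show that $\TV(P_v,P_{v'})\to0$.

Apply Lemma~\ref{lem:perc} with $t=1/k$ to the same-group indicators. A tree with $d-1$ edges occurs with probability at most $ne^{-2(d-1)}\to0$. Hence $\TV(\bar P_v,\bar P_{v'})\to0$.

To compare $P_v$ with $\bar P_v$, condition on the groups. With high probability each has at most $3n/d$ vertices. Apply the lemma with $t=1$. Let $Y$ be the same-class indicators. Let the $Y'_e$ be independent with mean $1/k$ inside groups, and zero between groups. The laws on $G$ agree unless $G$ has a cycle inside a group. Since $n\eta=O(1)$, this has probability at most $d\sum_{j\ge3}(3n\eta/d)^j=O(d^{-2})$. The same argument applies to $v'$.
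\end{proof}

\subsection{Merging many equal classes}

The last step above fails once $G$ has cycles inside the groups. The next lemma replaces it, up to the sharp constant. The notation in its proof is local.

\begin{lemma}\label{lem:hide}
Fix $0<\eps\le1$. Give $N$ vertices independent uniform labels in $\{1,\dots,k\}$, and let $P$ be the law of the resulting graph. Put $m=N/k$ and $r=q+(p-q)/k$. If
\[
m\ge N^\eps,\qquad mK\le(2-\eps)\log k,
\]
and $k\ge k_0(\eps,A)$, then $\TV(P,G(N,r))\le k^{-1/4}$.
\end{lemma}

\begin{proof}
Constants depend only on $\eps$ and $A$, and $k$ is large. Put $g=(p-q)^2/(r(1-r))$. By \eqref{eq:K}, $gm\le4A^2\log k$. Since $m\ge k^\eps$, this gives $g=O(k^{-\eps}\log k)$. Set $b=\eps/30$ and $\delta=b/(64A^2)$.

For a labelling $\sigma$, let $\Lambda^\sigma=\prod_e\Lambda_e^\sigma$ be the likelihood ratio with respect to $G(N,r)$. Write $E_0$ for expectation under $G(N,r)$, and $E$ for expectation over independent uniform labellings $\sigma,\sigma'$. Then
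\[
E_0\Lambda_e^\sigma\Lambda_e^{\sigma'}=1+gx_e,\qquad x_e=(Y_e^\sigma-1/k)(Y_e^{\sigma'}-1/k).
\]
A \emph{cell} is the intersection of a class of $\sigma$ with a class of $\sigma'$. It is \emph{large} if it has more than $\delta m$ vertices.

\emph{Step 1: truncation.} Let $\mathcal G_\sigma$ be the event that all classes of $\sigma$ have at most $(1+\eps/8)m$ vertices, and that
\begin{equation}\label{eq:trunc}
\prod_{e\subset T}\Lambda_e^\sigma\le k^{(1-\eps/4)|T|}
\end{equation}
for every subset $T$ of a class with $|T|>\delta m$. The size condition fails with probability at most $ke^{-cm}$.

Given $\sigma$ that satisfies the size condition, consider the logarithm of the left side of \eqref{eq:trunc} under the planted law. Its mean is at most $K|T|^2/2\le(1-3\eps/8)|T|\log k$. Its terms are independent and bounded by $\log A$, with variances at most $A^3\gamma$. The total variance is therefore $O(|T|\log k)$. By Bernstein's inequality, \eqref{eq:trunc} fails with probability at most $e^{-c|T|\log k}$. There are at most $k2^{2m}$ sets $T$. So $\mathcal G_\sigma$ has probability at least $1-1/k$ under the joint law of labels and graph.

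Put $\tilde\Lambda=E[\Lambda^\sigma\one_{\mathcal G_\sigma}]$. The total variation distance is at most $E_0(1-\tilde\Lambda)^+$, and hence at most $(E_0\tilde\Lambda^2-1+2/k)^{1/2}$. It suffices to prove that
\begin{equation}\label{eq:second}
E_0\tilde\Lambda^2\le1+o(k^{-1/2}).
\end{equation}

\emph{Step 2: a rough exponential moment.} For a vertex set $W$, put $H_W=\sum_{e\subset W}x_e$. Let $\mathcal B_W$ be the event that, within $W$, all cells have at most $\delta m$ vertices and all classes of $\sigma$ and $\sigma'$ have at most $2m$. We claim that
\begin{equation}\label{eq:rough}
E[e^{tH_W}\one_{\mathcal B_W}]\le\exp(k^b),\qquad|t|\le3g .
\end{equation}
Reveal the vertices of $W$ in order, and write $H_j,\mathcal B_j$ for the first $j$ of them. Define the $k\times k$ matrix
\[
M_j(a,a')=\sum_{i\le j}(\one\{\sigma_i=a\}-1/k)(\one\{\sigma'_i=a'\}-1/k).
\]
Then $H_{j+1}-H_j=M_j(\sigma_{j+1},\sigma'_{j+1})$ is a uniformly chosen entry of $M_j$. The entries sum to zero. Their squares sum to $2H_j+j(1-1/k)^2\le2H_j+N$. On $\mathcal B_j$ they have modulus at most $2\delta m$.

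So on $\mathcal B_j$, for $|t|\le4g$, we have $|t(H_{j+1}-H_j)|\le\frac b2\log k$. From $e^x\le1+x+\frac12x^2e^{|x|}$, the conditional mean of $e^{t(H_{j+1}-H_j)}$ is at most $\exp(\nu(2H_j+N))$, with $\nu=8g^2k^{b/2-2}$. Hence $\psi_j(t)=E[e^{tH_j}\one_{\mathcal B_j}]$ satisfies
\[
\psi_{j+1}(t)\le e^{\nu N}\psi_j(t+2\nu),\qquad|t|\le4g .
\]
The total shift in $t$ is at most $2\nu N=16g(gm)k^{b/2-1}\le g$, so we may iterate. This gives \eqref{eq:rough}, because $\nu N^2=8(gm)^2k^{b/2}\le k^b$.

\emph{Step 3: labellings with a large cell.} Let $\sigma,\sigma'$ satisfy the size condition. Let $U$ be the union of their large cells, and suppose that $u=|U|>0$. On each large cell, bound the factors of $\Lambda^\sigma$ by \eqref{eq:trunc}, and use $E_0\Lambda_e^{\sigma'}=1$. Every other pair that meets $U$ has $x_e\le k^{-2}$. Together these pairs contribute a factor of at most $\exp(guN/k^2)\le e^u$. Therefore
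\[
E_0[\Lambda^\sigma\Lambda^{\sigma'}\one_{\mathcal G_\sigma}\one_{\mathcal G_{\sigma'}}]\le k^{(1-\eps/4)u}e^u\,e^{gH_{U^c}}\one_{\mathcal B_{U^c}} .
\]
The set $U$ consists of at most $j=\lfloor u/(\delta m)\rfloor$ cells. A given set of $u$ vertices meets at most $j$ cells with probability at most $k^{2j}(j/k^2)^u$, independently of the labels outside it. Now use \eqref{eq:rough} and $\binom Nu\le(ekm/u)^u$. The contribution of these labellings to $E_0\tilde\Lambda^2$ is at most
\[
\exp(k^b)\sum_{u>\delta m}\big(e^2\delta^{-1}k^{2/(\delta m)-\eps/4}\big)^u\le1/k .
\]

\emph{Step 4: labellings without large cells.} Let $H,\mathcal B$ refer to the full vertex set. The remaining contribution is at most $E[\Phi(g)\one_{\mathcal B}]$, where $\Phi(z)=\prod_e(1+zx_e)$. Let $\Phi_D$ be the part of $\Phi$ of degree at most $D=\lceil k^{2b}\rceil$.

On $\mathcal B$, at most $2Nm$ of the $x_e$ are negative, and each is at least $-1/k$. So $\sum_ex_e^2\le\sum_e|x_e|\le H+4m^2$. For complex $z$ we have $|1+zx|\le\exp(x\operatorname{Re}z+|z|^2x^2/2)$. On $\mathcal B$ and for $|z|=2g$, it follows that $|\Phi(z)|\le\exp(3g|H|+8g^2m^2)$. Cauchy's estimates and \eqref{eq:rough} give
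\[
E[|\Phi(g)-\Phi_D(g)|\one_{\mathcal B}]\le2^{1-D}\exp(k^b+8g^2m^2)\le1/k .
\]
Moreover $|\Phi_D(g)|\le N^{2D}$, $\Pr(\mathcal B^c)\le e^{-\delta m/2}$ and $D\log N=o(m)$. Thus $E[|\Phi_D(g)|\one_{\mathcal B^c}]\le1/k$.

It remains to bound
\[
E\Phi_D(g)=\sum_{F:|F|\le D}g^{|F|}c_F^2,\qquad c_F=E\prod_{e\in F}(Y^\sigma_e-1/k),
\]
where $F$ runs over edge sets. The number $c_F$ is multiplicative over components, and vanishes if $F$ has a leaf. Let $F$ be connected and leafless, with $v$ vertices and $f$ edges, so that $3\le v\le f\le D$. Expanding the product gives $2^f$ terms, each of modulus at most $k^{1-v}$. There are at most $N^vD^{2f}$ such $F$. Since $4gD^2\le1/2$,
\[
\log E\Phi_D(g)\le k^2\sum_{v\ge3}\Big(\frac mk\Big)^v\sum_{f\ge v}(4gD^2)^f\le4k^2\Big(\frac{4gmD^2}k\Big)^3=O(k^{12b-1}\log^3k).
\]
As $12b\le2/5$, this proves \eqref{eq:second}.
\end{proof}

\subsection{Profiles with equal power sums}

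The extremal measures for Chebyshev approximation have real weights, whereas multiplicities of classes are integers. We round the weights and then restore the power sums exactly.

\begin{lemma}\label{lem:match}
Fix $1<\alpha<\beta$ and $\zeta>0$. Let $L\to\infty$, and let $d\ge1$ satisfy $\Delta:=\Delta_d(\beta/\alpha)\ge L^{\zeta-1}$. Let $\omega\to\infty$ with $\omega\le\log L$, and put $B=\lceil L/(d\omega)\rceil$. There are probability vectors $w,w'$ of lengths $\ell>\ell'$ such that:
\begin{enumerate}
\item[(a)] each consists of $2d+1$ groups of at least $B$ equal entries;
\item[(b)] all entries lie in $[(1-o(1))\alpha/L,\ \beta/L]$;
\item[(c)] $S_j(w)=S_j(w')$ for $1\le j\le d$;
\item[(d)] $\ell/\ell'=(1+o(1))R_d(\beta/\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The condition on $\Delta$ gives $d=O(\log L)$, so $B=L^{1-o(1)}$. Let $y(x)=(\beta+\alpha-2x)/(\beta-\alpha)$, and define $x(\varphi)\in[\alpha,\beta]$ by $y(x(\varphi))=\cos\varphi$. For $0\le i\le d$ put
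\[
\xi_i=x(i\pi/d),\qquad\nu_i=\prod_{j\ne i}\frac{\xi_j}{\xi_j-\xi_i}.
\]
By Lagrange interpolation, $\sum_i\nu_if(\xi_i)=f(0)$ whenever $\deg f\le d$. The sign of $\nu_i$ is $(-1)^i=T_d(y(\xi_i))$. Taking $f=1$, $f=T_d\circ y$ and $f(x)=x$ gives
\[
\sum_i\nu_i^\pm=\frac{1/\Delta\pm1}2,\qquad\sum_i\nu_i^+\xi_i=\sum_i\nu_i^-\xi_i .
\]
Choose $H$ with $H\sum_i\nu_i^+\xi_i=L$. Then $H\sum_i\nu_i^\pm\in[L/\beta,L/\alpha]$, and $H\ge L\Delta/\beta\ge L^\zeta/\beta$.

Let $\varphi_i=(i-\frac12)\pi/d$ for $1\le i\le d$. We form two lists of numbers. The first has $B+\lceil H\nu_i^+\rceil$ copies of each $\xi_i$, and $B$ copies of each $x(\varphi_i)$. The second has $B+\lceil H\nu_i^-\rceil$ copies of each $\xi_i$, and $B$ copies of each $x(\varphi_i+u_i)$, where $u\in\mathbb R^d$ is to be chosen.

The polynomials $f_j(x)=T_j(y(x))-T_j(y(0))$, $1\le j\le d$, span the same space as $x,\dots,x^d$. So the lists have equal power sums of orders $1,\dots,d$ exactly when
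\begin{equation}\label{eq:correct}
\sum_{i=1}^d\big(\cos j(\varphi_i+u_i)-\cos j\varphi_i\big)=z_j:=\frac1B\sum_{i=0}^dr_if_j(\xi_i),\qquad1\le j\le d .
\end{equation}
Here $r_i=\lceil H\nu_i^+\rceil-\lceil H\nu_i^-\rceil-H\nu_i\in[-1,1]$. Since $|f_j(\xi_i)|\le2/\Delta$, the Euclidean norm of $z$ is at most $L^{-\zeta/2}$.

Write the left side of \eqref{eq:correct} as $Ju+\Psi(u)$, where $J_{ji}=-j\sin j\varphi_i$. By Taylor's theorem $|\Psi(u)|\le d^{5/2}|u|^2/2$. The vectors $(\sin j\varphi_i)_i$ are orthogonal, with squared norms at least $d/2$. Hence $\|J^{-1}\|\le2$. Because $8d^{5/2}|z|\le1$, the map $u\mapsto J^{-1}(z-\Psi(u))$ sends the ball of radius $4|z|$ into itself. Brouwer's theorem gives a solution of \eqref{eq:correct}.

The two lists now have the same sum, which lies between $L$ and $L+O(dB)=(1+o(1))L$. Dividing by it gives $w,w'$ with (a), (b) and (c). The lengths are $H\sum_i\nu_i^\pm+o(L)$, which gives (d). Finally $\ell-\ell'=H+O(d)>0$.
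\end{proof}

\subsection{The lower bounds in Theorems \ref{thm:exact} and \ref{thm:interval}}\label{app:many}

\begin{proposition}\label{prop:lower}
Under Assumption~\ref{ass:L}, take $w,w'$ from Lemma~\ref{lem:match} with $\beta<\kappa$. Suppose that
\[
\limsup\frac{\beta mK}{2\log L}<1\qquad\text{and}\qquad n(Asd^2\omega^2)^d\to0 .
\]
Then $\TV(P_w,P_{w'})\to0$. With high probability the random partitions lie in $\Theta_3(L,\kappa)$, and have $\ell$ and $\ell'$ classes.
\end{proposition}

\begin{proof}
Since $m\ge n^\eps$, with high probability all class sizes are within a factor $1+o(1)$ of their means. This gives the last statement.

Condition on the groups, and let group $t$ have $N_t$ vertices. With high probability $m\le N_t/k_t\le(1+o(1))\beta m$ for all $t$. Also $k_t\ge B=L^{1-o(1)}$. So Lemma~\ref{lem:hide} applies inside each group, with a sufficiently small fixed $\eps$. The graphs inside the groups and the edges between groups are conditionally independent. Hence
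\[
\TV(P_w,\bar P_w)\le(2d+1)B^{-1/4}+o(1)\to0,
\]
and likewise for $w'$.

To compare the merged models, let the $Y_e$ be independent given the groups, with mean $B/k_t$ inside group $t$ and zero between groups. Edge probabilities $q+(p-q)Y_e/B$ then produce $\bar P_w$. For a tree $F$ with $v$ vertices,
\[
E\prod_{e\in F}Y_e=\sum_t(k_tw_{(t)})^v(B/k_t)^{v-1}=B^{v-1}S_v(w).
\]
Moments of forests factorise over components. Define $Y'$ from $w'$ in the same way. By (c), the laws of $Y$ and $Y'$ on $G$ agree if $G$ has no cycle and no tree with $d$ edges.

In Lemma~\ref{lem:perc} we now have $en\eta=eA\lambda/(4B^2)\le Asd^2\omega^2$. This tends to zero, because $s=m\gamma/L=O(\log L/L)$ by \eqref{eq:K}. So $G$ has no cycle with high probability. The second hypothesis excludes the trees. Thus $\TV(\bar P_w,\bar P_{w'})\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
Choose $1<\alpha<\beta<\kappa$ and $0<\zeta<1$ with $(1-\zeta)\liminf\Gamma_n>c(\beta/\alpha)$. Take $d=\lfloor(1-\zeta)\log L/c(\beta/\alpha)\rfloor$ and $\omega=\log L$. Then $\Delta_d(\beta/\alpha)\ge L^{\zeta-1}$, and $mK\le\lambda/L=o(\log L)$. Since $\log(1/s)\ge(1-o(1))\log L$,
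\[
\log\big(n(Asd^2\omega^2)^d\big)=\log n-(1-o(1))\,d\log(1/s)\to-\infty .
\]
Apply Proposition~\ref{prop:lower} and \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:interval}]
Choose $1<\alpha<\beta<\kappa\wedge\tau$ with $R_d(\beta/\alpha)>R$. Let $\omega\to\infty$ so slowly that $ns^d\omega^{2d}\to0$. Proposition~\ref{prop:lower} applies. By (d), an interval of ratio $R$ cannot contain both $\ell$ and $\ell'$. Apply \eqref{eq:two}.
\end{proof}

\section{Finding the large classes}\label{app:scan}

We use a scan statistic, as \citet{AV14} do for a single community.

\begin{lemma}\label{lem:scan}
In the setting of Theorem~\ref{thm:interval}, fix $\xi>0$ and $\tau_1\in[1,\kappa)$ with $\tau_1>\tau$. There is a family of vertex sets, computed from $X^n$, that with high probability corresponds one-to-one to a family of classes. The latter includes every class of size at least $\tau_1m$, and corresponding sizes differ by at most $\xi m$.
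\end{lemma}

\begin{proof}
Let $Z_e=(X_e-q)/(p-q)$ and fix a small $\eta>0$. Consider sets $T$ of size $t\in[\tau_1m,\kappa m]$, and write $M=\binom t2$. Call $T$ \emph{dense} if $\sum_{e\subset T}Z_e\ge(1-\eta)M$. Since $\tau_1>\tau$, there is a fixed $c_1>0$ such that
\begin{equation}\label{eq:above}
\frac{2\log L}{t-1}\le(1-c_1)K .
\end{equation}
In particular $m\gamma\ge mK\to\infty$.

\emph{Large classes are dense.} Note that $|p-q|\le2Aq(1-q)$. Let $S$ be a subset of a class and $0<x<1$. By Bernstein's inequality, $|\sum_{e\subset S}(Z_e-1)|>xm^2$ has probability at most $2e^{-cx^2m^2\gamma}$. There are at most $L2^{\kappa m}=e^{O(m)}$ such sets. So with high probability, uniformly in $S$,
\begin{equation}\label{eq:inside}
\sum_{e\subset S}Z_e=\binom{|S|}2+o(m^2).
\end{equation}
In particular every class of size at least $\tau_1m$ is dense.

\emph{Dense sets lie almost inside one class.} The classes cut $T$ into pieces. Call a piece \emph{big} if it has at least $\eta t$ vertices. Let $u$ be the number of vertices of $T$ outside the big pieces. Let $F$ be the set of pairs in $T$ that are not inside a big piece. Then $|F|\ge u(t-1)/2$, and at most $\eta M$ pairs of $F$ lie within a class. For given $t$ and $u$, the number of sets $T$ is at most
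\[
(L2^{\kappa m})^{1/\eta}\binom nu\le e^{O(m)}L^u ,
\]
where we used $\binom nu\le L^u(em/u)^u\le L^ue^m$.

Let $K'\le A\gamma$ be the divergence $K$ with $p$ and $q$ exchanged. The log-likelihood ratio of $p$ against $q$ at the pair $e$ is $l_e=(K+K')Z_e-K'$. The mean of $e^{l_e}$ is $1$ between classes and $1+\gamma$ within a class. Markov's inequality and a union bound show that, with high probability, for all $T$,
\[
\sum_{e\in F}l_e\le u\log L+\gamma\eta M+O(m)\le(1-c_1)K|F|+(2A\eta+o(1))KM .
\]
The second step uses \eqref{eq:above} and \eqref{eq:K}. Solve for $\sum_{e\in F}Z_e$, and add \eqref{eq:inside} for the big pieces, of which there are at most $1/\eta$. With $c_2=c_1/(1+2A^2)$, this gives
\[
\sum_{e\subset T}Z_e\le M-c_2|F|+(2A\eta+o(1))M .
\]
A dense set thus has $|F|\le\eta'M$, where $\eta'=(2A+2)\eta/c_2$. If its largest piece has $t'$ vertices, then $|F|\ge(1-t'/t)M$. So all but at most $\eta'\kappa m$ of its vertices lie in a single class $C(T)$. Choose $\eta$ so that $\eta'\kappa<\min(\xi,1/4)$.

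\emph{The family.} Call a dense set \emph{admissible} if fewer than half of its vertices lie in any one set chosen earlier. Repeatedly choose a largest admissible set, until none is left. We show by induction that the chosen sets $T_j$ have distinct classes $C(T_j)$, and that $|T_j|\ge|C(T_j)|$.

For the sets chosen so far, these properties give $|C(T_j)\setminus T_j|\le|T_j\setminus C(T_j)|\le\eta'\kappa m$. So a dense set $T$ with $C(T)=C(T_j)$ has $|T\setminus T_j|\le2\eta'\kappa m<|T|/2$. One with $C(T)\ne C(T_j)$ has $|T\cap T_j|\le2\eta'\kappa m<|T|/2$. Hence a dense set is admissible exactly when its class is new.

Let $T$ be the next set chosen. If $|C(T)|\ge\tau_1m$, then $C(T)$ is itself admissible, so $|T|\ge|C(T)|$. Otherwise this inequality is trivial. This completes the induction, and shows that $0\le|T_j|-|C(T_j)|\le\xi m$. The procedure cannot stop while a class of size at least $\tau_1m$ is unused.
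\end{proof}

\end{document}
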